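\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newproof{proof}{Proof}

\newcommand{\E}{\mathcal{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{frontmatter}
\title{On the number of matrix products needed for the Stein and $\top$-Stein equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the matrix products needed to solve $X=AXB+C$ and $X=AX^\top B+C$ to a fixed accuracy. The algorithms are straight-line programs in exact complex arithmetic that treat the row and column sizes of $X$ as distinct. The numerical ranges of $A$ and $B$, respectively of $A^\top B$, lie in a given subset of the disc of radius $1-\delta$, and $\ell=\log_2(1/\delta)\to\infty$.
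In the first part the set is the whole disc. The Stein equation then needs $(4+o(1))\ell$ operations, even if linear solves are allowed, so Smith's doubling iteration is asymptotically optimal. The $\top$-Stein equation is strictly cheaper: $(4/\log_23+o(1))\ell$ products suffice, while programs linear in $C$ need $(2-o(1))\ell$.
In the second part the set is a lens of half-angle $\alpha<\pi/2$ with vertices $\pm(1-\delta)$. The optimal counts are then $(2\gamma+o(1))\ell$ and $(\gamma+o(1))\ell$, where $\gamma=\pi/(2\pi-2\alpha)$. To prove this, we determine to leading order the number of products needed to approximate $1/z$ to fixed relative accuracy on any continuum that does not contain or surround the origin.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This article asks how many matrix products it takes to solve the $\top$-Stein equation
\begin{equation}\label{TS}
X=AX^\top B+C,\qquad A,B,C\in\mathbb{C}^{m\times n},
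\end{equation}
and the Stein equation
\begin{equation}\label{S}
X=AXB+C,\qquad A\in\mathbb{C}^{m\times m},\ B\in\mathbb{C}^{n\times n},\ C\in\mathbb{C}^{m\times n}.
\end{equation}
The standard way to solve~\eqref{S} by products is Smith's iteration~\cite{Smith,Poloni},
\begin{equation}\label{smith}
X_{k+1}=X_k+A_kX_kB_k,\qquad A_{k+1}=A_k^2,\qquad B_{k+1}=B_k^2,
\end{equation}
started from $(C,A,B)$. It spends four products to double the number of terms of $\sum_jA^jCB^j$. Zhou, Lam and Duan~\cite{ZLD09} studied the $r$-Smith iterations, which multiply the number of terms by $r$, and found $r=2$ to be the most effective. Lin and Chiang~\cite{LC} characterized the unique solvability of~\eqref{TS}, and applied these iterations to it through the Stein equation $X=AB^\top XA^\top B+C+AC^\top B$; see also~\cite{ZLD11,Chiang}. They left open how to treat a simple eigenvalue $-1$ of $A^\top B$, which makes this Stein equation singular although~\eqref{TS} may be uniquely solvable.

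The comparison in~\cite{ZLD09} is made within one family of methods. It does not say whether some other method beats~\eqref{smith}, nor whether anything is lost in passing from~\eqref{TS} to~\eqref{S}. We answer both questions for the straight-line programs defined in Section~2. They use products, transposes and linear combinations with preassigned complex coefficients, and they never use a coincidence $m=n$.

Suppose that the numerical ranges of $A$ and $B$ in~\eqref{S}, or of $A^\top B$ in~\eqref{TS}, lie in $(1-\delta)\Omega$. For a fixed accuracy and $\delta\to0$, the least number of products is asymptotically $\log_2(1/\delta)$ times the following constant.
\begin{center}
\begin{tabular}{lcc}
\hline
$\Omega$ & Stein & $\top$-Stein\\
\hline
unit disc & $4$ & at most $4/\log_23=2.52\ldots$\\
lens with vertices $\pm1$, half-angle $\alpha<\pi/2$ & $\pi/(\pi-\alpha)$ & $\pi/(2\pi-2\alpha)$\\
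$[-1,1]$ (the case $\alpha=0$) & $1$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Smith's iteration has the constant $4$ in all six cases. Thus it is optimal for~\eqref{S} on the disc, and we show that it remains so against programs that may also solve linear systems. It is not optimal for~\eqref{TS}, where four products can \emph{triple} the number of terms. The tripling iteration, followed by one linear solve, also works when $-1$ is a simple eigenvalue of $A^\top B$ and the others lie in the open unit disc. We do not determine the exact constant for~\eqref{TS} on the disc, but we prove that it is at least $2$ for programs linear in $C$.

The last two rows rest on a result about matrix inversion. Let $\E$ be a continuum that does not contain or surround $0$, and let $g$ be the value at $0$ of its Green function. A polynomial approximating $1/z$ on $\E$ to a fixed relative accuracy has degree at least a constant times $1/g$, and so costs at least $\log_2(1/g)-O(1)$ products. The Schulz iteration on a disc, and its scaled form~\cite{PS91} on an interval, use about twice as many. For the disc, the best factors we know of are due to Sao~\cite{Sao}: $1.58$ by an exact formula and $1.54$ by a numerically computed one. We prove that the factor $1+o(1)$ is attained as $g\to0$, uniformly over all such continua. Other inverse-free methods for linear matrix equations, such as~\cite{BTW}, converge geometrically at a fixed number of products per step.

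The lower bounds for the disc are proved in Section~2. Section~3 contains the tripling iteration, Section~4 treats inversion and lenses, and Section~5 concludes.

\section{Lower bounds for the Matrix Equations $X=AXB+C$ and $X=AX^\top B+C$}

We write $\log=\log_2$, $\DD$ for the closed unit disc, $W(A)$ for the numerical range, $\|\cdot\|$ for the spectral norm and $e_j$ for the unit vectors. Throughout,
\[
0<\delta,\eps\le\tfrac12,\qquad \rho=1-\delta,\qquad \ell=\log(1/\delta),
\]
and $N$ is the least integer with $\rho^{2N}\le\eps$. For fixed $\eps$ we have $\log N=\ell+O(1)$.

A \emph{program} is a finite list of matrices. Each has a \emph{format} $(m,m)$, $(m,n)$, $(n,m)$ or $(n,n)$, where $m$ and $n$ are regarded as different symbols even if their values agree. The list starts with $I_m,I_n,A,B,C$. Every later entry is one of the following:
\begin{itemize}
\item a linear combination of earlier entries of one format, with complex coefficients that do not depend on $A,B,C$;
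\item the transpose of an earlier entry;
\item the product of two earlier entries of matching formats.
\end{itemize}
The \emph{cost} is the number of products, and the output $X$ is the last entry. Methods that work on individual entries, such as those based on Schur forms, are not programs in this sense.

Let $\E\subset\rho\DD$ be compact and convex. A program \emph{solves}~\eqref{S} on $\E$ if
\[
\|X-AXB-C\|_F\le\eps\|C\|_F\quad\mbox{whenever }W(A),W(B)\subset\E.
\]
It \emph{solves}~\eqref{TS} on $\E$ if
\[
\|X-AX^\top B-C\|_F\le\eps\max\{1,\|A\|\|B\|\}\|C\|_F\quad\mbox{whenever }W(A^\top B)\subset\E.
\]
The least costs are denoted by $T_S(\E,\eps)$ and $T_\top(\E,\eps)$. The programs that we construct do not depend on $m$ and $n$, and the lower bounds hold for each fixed pair of sizes.

A program \emph{with solves} may also form $U^{-1}V$ or $VU^{-1}$ at unit cost. Here $U$ has format $(m,m)$ or $(n,n)$ and must be invertible for all admissible data, including $C=0$. This covers Cayley transforms and ADI iterations with preassigned shifts.

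The \emph{rank} of a function $w(x,y)$ is the least number of terms in a representation $w=\sum_jf_j(x)g_j(y)$. Ranks are commonly used to bound the singular values of solutions of matrix equations~\cite{BT}; we use them to bound the cost. In the next two lemmas we show that an accurate approximation to $1/(1-xy)$ has large rank, and that large rank is expensive.

\begin{Lemma}\label{rank}
Let $w$ be continuous and of rank $R$ on the torus $|x|=|y|=\rho$. If $|(1-xy)w-1|\le\eta$ there, then $\rho^{2R}\le\eta$.
\end{Lemma}
\begin{proof}
Use the normalized $L^2$ norm on the torus. The kernel $w_*=1/(1-xy)=\sum_jx^jy^j$ has singular values $\rho^{2j}$, $j\ge0$. By the Schmidt--Eckart--Young theorem,
\[
\|w-w_*\|^2\ge\sum_{j\ge R}\rho^{4j}=\rho^{4R}\|w_*\|^2 .
\]
On the other hand, $|w-w_*|\le\eta|w_*|$ at every point.
\end{proof}

\begin{Lemma}\label{count}
Consider the rational functions obtained from $1$ and $x$ by linear combinations and $k$ products or quotients in all. Let each of $u_1,\ldots,u_p$ be one of these functions or the reciprocal of one, and put
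\[
\mathcal{V}=\operatorname{span}\Big\{\prod_{j\in J}u_j:\ J\subset\{1,\ldots,p\}\Big\}.
\]
If $\dim\mathcal V\ge R\ge4$, then $p+k\ge2\log R-\log\log R-\frac12$.
\end{Lemma}
\begin{proof}
After $j$ operations, all functions obtained have the form $f/\Delta$, with one polynomial $\Delta$ and with $\deg f,\deg\Delta\le2^j$. Indeed, after multiplying $f_1/\Delta$ by $f_2/\Delta$ we pass to the denominator $\Delta^2$, and after dividing we pass to $\Delta f_2$.

Hence each $u_j$ is a ratio of polynomials of degree at most $2^k$. Over the product of the $p$ denominators, the elements of $\mathcal V$ have numerators of degree at most $p2^k$. Thus $R\le p2^k+1$, and clearly $R\le2^p$. Since $p-\log p$ increases for $p\ge2$,
\[
p+k\ge p-\log p+\log(R-1)\ge\log R-\log\log R+\log R-\tfrac12 .
\]
\end{proof}

The following lemma reduces an arbitrary program for~\eqref{S}, linear in $C$ or not, to this scalar setting.

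\begin{Lemma}\label{scalar}
Let a program with solves, of cost $T$, solve~\eqref{S} on $\E$. Then there are spaces $\mathcal V_1,\mathcal V_2$ as in Lemma~\ref{count}, whose parameters satisfy $p_1+k_1+p_2+k_2\le T$, and a function $w(x,y)\in\mathcal V_1\otimes\mathcal V_2$ with
\[
|(1-xy)w(x,y)-1|\le\eps\qquad(x,y\in\E).
\]
The functions in $\mathcal V_j$ have no poles on $\E$. If there are no solves, they are polynomials of degree at most $p_j2^{k_j}$.
\end{Lemma}
\begin{proof}
Run the program on $A=xI_m$, $B=yI_n$, $C=c\,e_1e_1^\top$. All its matrices are diagonal, so their $(1,1)$ entries obey the same operations as scalars. By induction, as $c\to0$ these entries have the form
\[
u(x)+O(c^2),\qquad v(y)+O(c^2),\qquad c\,w(x,y)+O(c^3)
\]
in format $(m,m)$, in format $(n,n)$, and in the two mixed formats, respectively. A function $u$ or $v$ by which the program divides has no zero on $\E$, because $C=0$ is admissible.

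Let $k_1$ count the products and solves between two matrices of format $(m,m)$. Let $p_1$ count those between a matrix of format $(m,m)$ and one of mixed format. Define $k_2,p_2$ in the same way with $(n,n)$. A product of two mixed matrices is $O(c^2)$ and contributes the zero function. So all the functions $u$ arise from $1$ and $x$ by $k_1$ products or quotients, and likewise for the functions $v$.

The functions $w$ arise from $1$ by linear combinations, $p_1$ multiplications by some $u(x)^{\pm1}$, and $p_2$ multiplications by some $v(y)^{\pm1}$. They therefore lie in $\mathcal V_1\otimes\mathcal V_2$. Finally, divide the $(1,1)$ entry of the residual by $c$ and let $c\to0$.
\end{proof}

For upper bounds on the disc we use that $W(A)\subset\rho\DD$ implies
\begin{equation}\label{power}
\|A^j\|\le2\rho^j,\qquad\|(I-A)^{-1}\|\le1/\delta .
\end{equation}
The first is the power inequality~\cite{Pearcy}, and the second follows from $|v^H(I-A)v|\ge\delta$ for unit vectors $v$.

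\begin{Theorem}\label{thmS}
If $N\ge4$, then
\[
4\log N-2\log\log N-1\le T_S(\rho\DD,\eps)\le4\log N+9 .
\]
The upper bound is achieved by~\eqref{smith}. The lower bound also holds for programs with solves.
\end{Theorem}
\begin{proof}
By Lemma~\ref{rank}, the function $w$ of Lemma~\ref{scalar} has rank at least $N$. Hence $\mathcal V_1$ and $\mathcal V_2$ both have dimension at least $N$. Apply Lemma~\ref{count} to each and add.

For the upper bound take $k=\lceil\log3N\rceil$. The iterate $X_k$ costs $4k-2$ products. Its residual is $-A^{2^k}CB^{2^k}$, which by~\eqref{power} has norm at most $4\eps^3\|C\|_F\le\eps\|C\|_F$.
\end{proof}

In~\eqref{TS} a transpose can exchange the roles of $x$ and $y$, and the argument gives only half as much. Call a program \emph{linear in $C$} if no product has two factors built from $C$, and no linear combination mixes matrices built from $C$ with others.

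\begin{Theorem}\label{thmTlow}
Let $m,n\ge2$ and $N\ge8$. A program that is linear in $C$ and solves~\eqref{TS} on $\rho\DD$ has cost at least $2\log N-\log\log N-3$.
\end{Theorem}
\begin{proof}
Take $A=xe_1e_1^\top+ye_2e_2^\top$, $B=e_1e_1^\top+e_2e_2^\top$ and $C=e_1e_2^\top$, with $x,y\in\rho\DD$. Suppose that $p$ products involve $C$ and $k$ do not.

A matrix not built from $C$ is diagonal, with leading entries $u(x),u(y)$. All these polynomials $u$ arise from $1$ and $x$ by $k$ products. A matrix built from $C$ has the form $we_1e_2^\top+w'e_2e_1^\top$. A transpose exchanges $w$ and $w'$, and a product multiplies one of them by some $u(x)$ and the other by $u(y)$. Hence $w,w'\in\mathcal V\otimes\mathcal V$, with $\mathcal V$ as in Lemma~\ref{count}.

The residual of the output has the entries $r_{12}=w-xw'-1$ and $r_{21}=w'-yw$. Therefore
\[
|(1-xy)w-1|=|r_{12}+xr_{21}|\le\sqrt2\,\eps\le\sqrt\eps .
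\]
Lemma~\ref{rank} gives $\dim\mathcal V\ge N/2$, and Lemma~\ref{count} completes the proof.
\end{proof}

\section{A Smith-type iterative method of order three}

Put $M=A^\top B$ and $D=C^\top B$. For every $n\times n$ matrix $Z$, the matrix $X=C+AZ$ satisfies
\begin{equation}\label{red}
X-AX^\top B-C=A(Z-Z^\top M-D).
\end{equation}
Conversely, if $X$ solves~\eqref{TS}, then $Z=X^\top B$ satisfies $Z=Z^\top M+D$ and $X=C+AZ$. We reduce this equation for $Z$ to a Stein equation. Reductions of $\top$-Sylvester equations to Lyapunov equations are known (see~\cite{Satake} and its references); what we need is that the new unknown be skew-symmetric.

\begin{Lemma}\label{skew}
Let $I-M$ be invertible and let $F=(I-M)^\top D-D^\top(I-M)$. For a skew-symmetric $K$, put
\[
Z=(D-KM)(I-M)^{-1},\qquad R=F+M^\top KM-K.
\]
Then
\begin{align}
Z-Z^\top-K&=(I-M)^{-\top}R(I-M)^{-1},\label{id1}\\
Z-Z^\top M-D&=(Z-Z^\top-K)M.\label{id2}
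\end{align}
\end{Lemma}
\begin{proof}
Since $(D-KM)^\top=D^\top+M^\top K$, the matrix $(I-M)^\top(Z-Z^\top-K)(I-M)$ equals
\[
(I-M)^\top(D-KM)-(D^\top+M^\top K)(I-M)-(I-M)^\top K(I-M),
\]
which expands to $R$. Identity~\eqref{id2} is a rearrangement of $Z(I-M)=D-KM$.
\end{proof}

The matrix $F$ is skew-symmetric. We solve $K=M^\top KM+F$ as follows, with $\mathrm{i}=\sqrt{-1}$.

\begin{itemize}
\item{\bf The tripling iteration}: let $K_0=F$, $M_0=M$, and
\begin{equation}\label{triple}
\begin{aligned}
S_k&=M_k^2, & G_k&=(M_k+\mathrm{i}S_k)^\top K_k(M_k-\mathrm{i}S_k),\\
M_{k+1}&=S_kM_k,\qquad & K_{k+1}&=K_k+\tfrac12(G_k-G_k^\top).
\end{aligned}
\end{equation}
\end{itemize}
One step costs four products, the same as one step of~\eqref{smith}.

\begin{Theorem}\label{thmconv}
The iterates satisfy $K_k=\sum_{j<3^k}(M^\top)^jFM^j$. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A^\top B$, with multiplicity. Suppose that none equals $1$ and that $\beta=\max_{i<j}|\lambda_i\lambda_j|<1$, where $\beta=0$ if $n=1$. Then~\eqref{TS} has a unique solution $X$, and
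\[
X_k=C+A(D-K_kM)(I-M)^{-1}\quad\mbox{satisfies}\quad\limsup_{k\to\infty}\|X-X_k\|^{1/3^k}\le\beta .
\]
\end{Theorem}
\begin{proof}
Every $K_k$ is skew-symmetric, so
\[
G_k=M_k^\top K_kM_k+S_k^\top K_kS_k+\mathrm{i}\big(S_k^\top K_kM_k+(S_k^\top K_kM_k)^\top\big).
\]
The first two terms are skew-symmetric and the last is symmetric. Hence $K_{k+1}=K_k+M_k^\top K_kM_k+S_k^\top K_kS_k$. Since $M_k=M^{3^k}$, the formula for $K_k$ follows.

On skew-symmetric matrices, the map $K\mapsto M^\top KM$ has the eigenvalues $\lambda_i\lambda_j$, $i<j$. So $K=M^\top KM+F$ has exactly one skew-symmetric solution, and $K_k$ tends to it at the stated rate. By Lemma~\ref{skew} and~\eqref{red}, the limit of $X_k$ solves~\eqref{TS}.

For any solution $X$, put $Z=X^\top B$ and $K=Z-Z^\top$. Then $Z(I-M)=D-KM$, and~\eqref{id1} gives $R=0$. This determines $K$, hence $Z$ and $X$.
\end{proof}

The hypotheses hold when $-1$ is a simple eigenvalue and the others lie in the open unit disc, which settles this case of the question in~\cite{LC}.

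To obtain a program without solves, we must still approximate $(I-M)^{-1}$. Accumulating its Neumann series would add a fifth product to each step. The next lemma shows that the powers $M_k$ already computed make the inverse much cheaper.

We say that $v$ is an \emph{$\eta$-inverse} of $f$ on a set if $|1-fv|\le\eta$ there. A \emph{Schulz step} $v\mapsto v(2-fv)$ costs two products and squares $1-fv$. If $\re f\ge a>0$ and $|f|\le b$, the constant $v=a/b^2$ satisfies $|1-fv|^2\le1-a^2/b^2$. An $\eta$-inverse of such an $f$, with $\eta\le\frac12$, therefore costs
\begin{equation}\label{schulz}
O\big(1+\log(b/a)+\log\log(1/\eta)\big)\quad\mbox{products.}
\end{equation}

\begin{Lemma}\label{lacunary}
Let $r\in\{2,3\}$ and $k\ge1$, and suppose that the powers $x^{r^j}$, $0\le j\le k$, are given. Then $O(k^{2/3}+\log\log(1/\eps))$ further products yield an $\eps$-inverse of $1-x$ on $\{x\in\DD:|1-x|\ge r^{-k}\}$.
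\end{Lemma}
\begin{proof}
We form Weierstrass-type sums $f_\sigma$ of size about $|1-x|^\sigma$, invert one with small $\sigma$, and then raise $\sigma$ gradually.

Put $s_j=1-x^{r^j}$ for $0\le j\le k$, and $s_j=r^js_0$ for $j<0$. Let $\tau=\tau(x)$ be the integer with $1/r<r^\tau|s_0|\le1$; then $-1\le\tau\le k$. From $|x^i-1|\le i|s_0|$ and $s_j/s_0=\sum_{i<r^j}x^i$ for $j\ge0$, we get
\begin{equation}\label{sj}
|s_j|\le\min\{2,r^{j-\tau}\},\qquad\Big|\frac{s_j}{r^js_0}-1\Big|\le\frac{r^{j-\tau}}2\qquad(j\le k).
\end{equation}
In particular $|s_\tau|\ge1/6$. Also $|1-s_j|\le1$, so that $\re s_j\ge|s_j|^2/2$.

Let $\eta>0$ be below a sufficiently small absolute constant. For $\eta\le\sigma\le1-\eta$ define
\[
f_\sigma=\sum_{j=-\infty}^kr^{-\sigma j}s_j,\qquad h_\sigma=r^{\sigma\tau}f_\sigma .
\]
Each $f_\sigma$ is a linear combination of $1$ and the given powers, so it costs nothing. The $j$-th term of $h_\sigma$ has modulus at most $2r^{-\eta|j-\tau|}$. Hence
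\[
\re h_\sigma\ge\re s_\tau\ge\tfrac1{72},\qquad|h_\sigma|=O(\eta^{-1}),\qquad|\partial_\sigma h_\sigma|=O(\eta^{-2}).
\]
Choose equally spaced points $\eta=\sigma_0<\dots<\sigma_J=1-\eta$, and write $f_i,h_i$ for $f_{\sigma_i},h_{\sigma_i}$. With $J=O(\eta^{-2})$ we can ensure that $\sigma_1\le2\eta$ and that all ratios $(h_{i+1}/h_i)^{\pm1}$ are within $0.01$ of $1$.

We have $\re f_1\ge r^{-2\eta k}/72$ and $|f_1|=O(\eta^{-1})$. By~\eqref{schulz}, a $0.01$-inverse $v_1$ of $f_1$ costs $O(\eta k+\log(1/\eta))$ products. Given a $0.01$-inverse $v_i$ of $f_i$, put $u=v_if_0v_1$. The powers of $r^\tau$ cancel in
\[
f_{i+1}u=(f_iv_i)(f_1v_1)\,\frac{h_{i+1}}{h_i}\,\frac{h_0}{h_1},
\]
so $u$ is a $0.05$-inverse of $f_{i+1}$. One Schulz step gives a $0.01$-inverse $v_{i+1}$. Thus $O(\eta^{-2})$ more products lead to $v_J$.

Splitting the sum $f_J$ at $j=\tau$, and using~\eqref{sj} and $|s_0|>r^{-\tau-1}$, we find
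\[
\frac{f_J}{s_0}=\sum_{j\le\tau}r^{\eta j}+O(r^{\eta\tau})=\frac{r^{\eta\tau}}{1-r^{-\eta}}\big(1+O(\eta)\big).
\]
Consequently $s_0v_J=r^{-\eta\tau}(1-r^{-\eta})(1+\theta)$ with $|\theta|\le\frac12$. By~\eqref{schulz}, an $\eps$-inverse $v$ of $s_0v_J$ costs $O(\eta k+\log(1/\eta)+\log\log(1/\eps))$ products. Then $v_Jv$ is an $\eps$-inverse of $s_0=1-x$. Take $\eta$ to be a small constant times $k^{-1/3}$.
\end{proof}

We pass from scalars to matrices by the theorem of Crouzeix and Palencia~\cite{CP}: $\|f(A)\|\le(1+\sqrt2)\max_{z\in W(A)}\|f(z)\|$ for every polynomial $f$ with scalar or matrix coefficients. For instance, Lemma~\ref{lacunary} with $r=2$ inverts $I-A$ with residual $\eps$ in $\ell+O(\ell^{2/3}+\log\log(1/\eps))$ products whenever $W(A)\subset\rho\DD$. With $r=3$ it gives the following.

\begin{Theorem}\label{thmT}
$\displaystyle T_\top(\rho\DD,\eps)\le\frac4{\log3}\,\ell+O\big(\ell^{2/3}+\log\log(1/\eps)\big)$, by a program linear in $C$.
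\end{Theorem}
\begin{proof}
Put $\eta=\eps\delta^2/500$, and let $k$ be the least integer with $3^k\ge\delta^{-1}\ln(1/\eta)$. Run $k$ steps of~\eqref{triple}. Since $3^{-k}\le\delta$, Lemma~\ref{lacunary} provides $v(M)$, where $v$ is an $\eta$-inverse of $1-x$ on $\rho\DD$. Return $X=C+A\widehat Z$ with $\widehat Z=(D-K_kM)v(M)$. The cost is $4k+O(k^{2/3}+\log\log(1/\eta))$, which is within the stated bound.

Let $Z$ and $R$ be as in Lemma~\ref{skew}, with $K=K_k$. Then $R=M_k^\top FM_k$, and~\eqref{power} gives
\[
\|F\|_F\le6\|D\|_F,\quad\|R\|_F\le24\eta\|D\|_F,\quad\|K_k\|_F\le\frac{24}\delta\|D\|_F,\quad\|Z\|_F\le\frac{49}{\delta^2}\|D\|_F .
\]
By Lemma~\ref{skew}, $\|Z-Z^\top M-D\|_F\le48\eta\delta^{-2}\|D\|_F$. Moreover $\widehat Z=Z(I-M)v(M)$, so $\|\widehat Z-Z\|_F\le3\eta\|Z\|_F$. As $\|M\|\le2$,
\[
\|\widehat Z-\widehat Z^\top M-D\|_F\le(48+9\cdot49)\eta\delta^{-2}\|D\|_F\le\eps\|B\|\|C\|_F .
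\]
Now apply~\eqref{red}.
\end{proof}

\section{Optimal methods for inversion and for lenses}

Let $\E\subset\mathbb C$ be a continuum, that is, a compact connected set with more than one point. The component $\mathcal G$ of its complement in the Riemann sphere that contains $\infty$ is conformally a disc. Let $g_\E(z,\zeta)$ be the Green function of $\mathcal G$, and put $g_\E(z)=g_\E(z,\infty)$, extended by zero outside $\mathcal G$. The Bernstein--Walsh inequality~\cite{Ransford} says that $|f(z)|\le e^{g_\E(z)\deg f}\max_\E|f|$ for polynomials $f$. In particular,
\begin{equation}\label{BW}
f(z)=1\ \mbox{ and }\ \max_\E|f|\le\tfrac12\quad\Longrightarrow\quad g_\E(z)\deg f\ge\ln2 .
\end{equation}
We first need a converse that is uniform in $\E$. It is a standard use of Faber polynomials.

\begin{Lemma}\label{faber}
Let $\zeta\ne\zeta'$ be points of $\mathcal G$, and let $d\ge16$ be an integer with $d\,g_\E(\zeta',\zeta)\ge3\ln d$. Then there is a rational function $R$, whose only pole is at $\zeta$ and has order at most $d$, such that $R(\zeta')=1$ and $|R|\le2d^{-2}$ on $\E$.
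\end{Lemma}
\begin{proof}
After a M\"obius transformation we may assume $\zeta=\infty$. Let $\Psi$ map $\{|t|>1\}$ conformally onto $\mathcal G$, fixing $\infty$. The Faber polynomial $\Phi$ of degree $d$ satisfies
\[
\Phi(\Psi(t))=t^d+\sum_{j\ge1}b_jt^{-j},\qquad\sum_{j\ge1}j|b_j|^2\le d,
\]
by the Grunsky inequalities~\cite[Chapter~4]{Duren}. For $|t|\ge e^{1/d}$, the Cauchy--Schwarz inequality gives $|\sum_jb_jt^{-j}|\le\sqrt d\,(e^{2/d}-1)^{-1/2}\le d$.

The curve $\Psi(\{|t|=e^{1/d}\})$ encloses $\E$, so $|\Phi|\le d+3$ on $\E$. Also $|\Psi^{-1}(\zeta')|^d\ge d^3$, so $|\Phi(\zeta')|\ge d^3-d$. Take $R=\Phi/\Phi(\zeta')$.
\end{proof}

We now move a pole from $\infty$ to $0$ in stages, as in the proof of Runge's theorem. All stages share one table of low powers, as in Brauer's addition chains~\cite{Brauer} and the method of Paterson and Stockmeyer~\cite{PS73}. The point is that, with this table and an approximation to $1/(z-\zeta)$, \emph{any} rational function with a single pole of order $d=2^b$ at $\zeta$ is approximated in only $b+1$ products.

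\begin{Theorem}\label{thminv}
Let $\E$ be a continuum with $0\in\mathcal G$, and put $L=\log(1+2/g_\E(0))$. Let $T$ be the least number of products needed to form, from $1$ and $z$, a polynomial $\eps$-inverse of $z$ on $\E$. Then for every integer $b\ge4$,
\begin{equation}\label{invbound}
L-3\le T\le2^b+(b+3)\Big\lceil\frac L{b-\log2b}\Big\rceil+2\lceil\log\log(1/\eps)\rceil .
\end{equation}
In particular, for fixed $\eps$ we have $T=(1+o(1))L$ as $L\to\infty$, uniformly in $\E$.
\end{Theorem}
\begin{proof}
Write $g=g_\E(0)$. If $v$ costs $T$ products, then $1-zv$ has degree at most $2^{T+1}$. By~\eqref{BW}, $2^{T+1}g\ge\ln2$, and so $1+2/g\le2^{T+3}$.

For the upper bound put $d=2^b$ and $J=\lceil L/(b-\log2b)\rceil$. Let $\varphi$ map $\mathcal G$ conformally onto the open unit disc, with $\varphi(\infty)=0$ and $\varphi(0)=e^{-g}$. The hyperbolic distance between these two points is $H=\ln\coth(g/2)\le L\ln2$. The points
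\[
\zeta_j=\varphi^{-1}\big(\tanh(jH/2J)\big),\qquad0\le j\le J,
\]
run from $\zeta_0=\infty$ to $\zeta_J=0$ in steps of hyperbolic length $H/J\le\ln(d/2b)$. Therefore
\[
g_\E(\zeta_{j+1},\zeta_j)=-\ln\tanh(H/2J)\ge2e^{-H/J}\ge\frac{4b}d\ge\frac{3\ln d}d .
\]
Let $R_j$ be given by Lemma~\ref{faber} for $\zeta=\zeta_j$ and $\zeta'=\zeta_{j+1}$. Then
\[
P_0=\frac{1-R_0}{z-\zeta_1},\qquad P_j=\frac{(z-\zeta_j)^d(1-R_j)}{z-\zeta_{j+1}}\quad(1\le j<J)
\]
are polynomials of degree less than $d$. Compute $z^2,\ldots,z^{d-1}$ once. After that, all the $P_j$ are free.

We construct $d^{-3}$-inverses $v_j$ of $z-\zeta_j$ on $\E$. One Schulz step applied to $P_0$ gives $v_1$. Given $v_j$, form $u=P_jv_j^d$ by $b$ squarings and one more product. Writing $(z-\zeta_j)v_j=1+\theta$ with $|\theta|\le d^{-3}$, we have
\[
(z-\zeta_{j+1})u=(1-R_j)(1+\theta)^d ,
\]
which is within $4d^{-2}$ of $1$ on $\E$. One Schulz step reduces the error to $16d^{-4}\le d^{-3}$ and gives $v_{j+1}$. Each stage thus costs at most $b+3$ products. Finally, $\lceil\log\log(1/\eps)\rceil$ Schulz steps turn $v_J$ into an $\eps$-inverse of $z$. This proves~\eqref{invbound}, and $b=\lfloor\frac12\log L\rfloor$ gives the last assertion.
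\end{proof}

We return to the matrix equations. Fix $0\le\alpha<\pi/2$, and let
\[
\Omega_\alpha=\Big\{\frac{1-a}{1+a}:\ a\ne0,\ |\arg a|\le\alpha\Big\}\cup\{\pm1\},\qquad\gamma=\frac\pi{2\pi-2\alpha}\in[\tfrac12,1).
\]
This is the Cayley transform of a sector. It is a convex lens with angle $2\alpha$ at $\pm1$, and $\Omega_0=[-1,1]$. The map $z\mapsto((z-1)/(z+1))^\gamma$ takes its exterior onto the right half-plane, and $\infty$ to $1$. Hence
\begin{equation}\label{green}
g_{\Omega_\alpha}(t)=2\artanh\Big(\Big(\frac{t-1}{t+1}\Big)^{\gamma}\Big)\qquad(t>1).
\end{equation}

The next construction alternates squarings with M\"obius maps, following the recursion behind Wachspress's optimal ADI parameters~\cite{Wachspress}. The inverses in it are supplied by Theorem~\ref{thminv}.

\begin{Lemma}\label{lens}
Fix $\alpha$ and $\eps$, and let $\delta\to0$. There is a polynomial $w$ with
\[
|(1-xy)w(x,y)-1|\le\eps/6\qquad(x,y\in\rho\Omega_\alpha)
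\]
that can be computed in two phases. First, $(\gamma+o(1))\ell$ products generate a list of polynomials $u$ in one variable. Second, $w$ is obtained from $1$ by linear combinations and $O(\log\ell)$ multiplications by factors $u(x)$ or $u(y)$ from this list.
\end{Lemma}
\begin{proof}
Let $\E_\kappa$ be the part of $\Omega_\alpha$ where $1/\kappa\le|a|\le\kappa$, and put $\kappa_0=2/\delta$. We maintain polynomials $P,Q,w$ and a number $\kappa\le\kappa_0$ such that
\begin{equation}\label{inv}
(1-xy)w(x,y)=P(x)P(y)-Q(x)Q(y),
\end{equation}
and such that $|P-1|\le\nu:=1/(54\kappa_0)$ and $\xi:=Q/P\in\E_\kappa$ on $\rho\Omega_\alpha$. Initially $P=1$, $Q=x$, $w=1$ and $\kappa=\kappa_0$.

Suppose that $\kappa>9\sec^2\alpha$. Put $\mu=\kappa^{-1/2}<\frac13$, $s=(1-\mu)/(1+\mu)>\frac12$, and
\[
\widehat P=P^2-sQ^2,\qquad\widehat Q=Q^2-sP^2 .
\]
Let $v$ be a $\nu$-inverse of $\widehat P$ on $\rho\Omega_\alpha$, to be constructed below. Replace $P$, $Q$ and $w$ by
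\[
v\widehat P,\qquad v\widehat Q,\qquad(1-s^2)\,v(x)v(y)\big(P(x)P(y)+Q(x)Q(y)\big)w .
\]
Expanding shows that~\eqref{inv} is preserved exactly. Apart from finding $v$, this step takes four products in the first phase and six in the second.

If $\xi=(1-a)/(1+a)$, the new quotient is
\[
\frac{\xi^2-s}{1-s\xi^2}=\frac{1-a'}{1+a'},\qquad a'=\frac2{\mu(a+1/a)} .
\]
Here $|\arg(a+1/a)|\le\alpha$ and $2\cos\alpha\le|a+1/a|\le2\kappa$. So $\kappa$ may be replaced by $\sqrt\kappa\sec\alpha<\kappa$. This takes the square root of $\kappa\cos^2\alpha$, so we reach $\kappa\le9\sec^2\alpha$ after $O(\log\ell)$ steps. The values of $\mu$ used on the way satisfy
\begin{equation}\label{sum}
\sum\log(1/\mu)\le\sum_j\big(2^{-j-1}\log\kappa_0+\log\sec\alpha\big)\le\ell+O(\log\ell).
\end{equation}

Next we construct $v$. The values of $\widehat P=P^2(1-s\xi^2)$ lie within $6\nu\le\mu^2/9$ of the lens $\Lambda=1-s\Omega_\alpha$. Let $\Lambda'$ be the closed $\mu^2/9$-neighbourhood of $\Lambda$. It is convex, and it omits $0$ because $1-s\ge\mu$. By~\eqref{green}, $g_\Lambda(0)=g_{\Omega_\alpha}(1/s)\ge2\mu^\gamma$.

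Every point of $\Lambda$ lies on a segment in $\Lambda$ of length at least $\frac12$, namely the one joining it to the farther vertex. Within distance $t$ of such a segment, its Green function $g$ satisfies $\cosh g\le1+4t$, so $g\le\sqrt{8t}$. By monotonicity of Green functions, $g_\Lambda\le\mu$ on $\Lambda'$. The maximum principle now gives
\[
g_{\Lambda'}(0)\ge g_\Lambda(0)-\mu\ge\mu^\gamma .
\]
Given $\eta>0$, apply~\eqref{invbound} to $\Lambda'$ with accuracy $\nu$ and a large fixed $b$, and substitute $\widehat P$ for $z$. This yields $v$ in $(1+\eta)\gamma\log(1/\mu)+O(\log\ell)$ products. By~\eqref{sum}, all steps together take $(1+\eta)\gamma\ell+O(\log^2\ell)$ products in the first phase. The implied constants depend only on $\alpha$ and $\eta$.

At the end, $|\xi|\le\theta_0<1$, with $\theta_0$ depending only on $\alpha$. Let $\theta=(1+\theta_0)/2$ and $0<\eps'\le1-\theta$. Schulz steps started at $1$ give an $\eps'$-inverse $v$ of $P$. Replace $P,Q,w$ by $vP,vQ,v(x)v(y)w$, so that $|P-1|\le\eps'$ and $|Q|\le\theta$. Then multiply $w$ by $\prod_{j<k}\big(1+Q(x)^{2^j}Q(y)^{2^j}\big)$. By~\eqref{inv}, the result satisfies
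\[
|(1-xy)w-1|\le\frac{3\eps'}{1-\theta^2}+\theta^{2^{k+1}} .
\]
Suitable $\eps'$ and $k$ make this at most $\eps/6$, at a cost of $O(1+\log\log(1/\eps))$ in each phase. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{Theorem}\label{thmlens}
Fix $0\le\alpha<\pi/2$ and $0<\eps\le\frac12$. As $\delta\to0$,
\[
T_S(\rho\Omega_\alpha,\eps)=(2\gamma+o(1))\ell,\qquad T_\top(\rho\Omega_\alpha,\eps)=(\gamma+o(1))\ell .
\]
\end{Theorem}
\begin{proof}
For $f=\sum f_{ij}x^iy^j$, write $f(A,B)[C]=\sum f_{ij}A^iCB^j$. Suppose that $W(A),W(B)\subset\rho\Omega_\alpha$. Apply the Crouzeix--Palencia theorem to $x\mapsto f(x,y)$ at $A$, and then to the matrix polynomial $y\mapsto f(A,y)$ at $B^\top$. Since $W(B^\top)=W(B)$ and $(1+\sqrt2)^2<6$, we obtain
\[
\|f(A,B)[C]\|_F\le6\,\|C\|_F\max_{x,y\in\rho\Omega_\alpha}|f(x,y)| .
\]
With $w$ from Lemma~\ref{lens}, the matrix $X=w(A,B)[C]$ therefore has the accuracy required for~\eqref{S}. The first phase is run once for $A$ and once for $B$, so the cost is $(2\gamma+o(1))\ell$.

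For~\eqref{TS}, take $Y=w(M^\top,M)[D]$, $Z=Y+Y^\top M$ and $X=C+AZ$. Then $Z-Z^\top M-D=Y-M^\top YM-D$ has norm at most $\eps\|D\|_F$, and~\eqref{red} gives the required accuracy. Since $u(M^\top)=u(M)^\top$, the first phase is run only once.

For the lower bound on $T_S$, take $w$ from Lemma~\ref{scalar}. The polynomial $1-(1-\rho x)w(x,\rho)$ has degree at most $p_12^{k_1}+1\le2^{p_1+k_1}$. It equals $1$ at $x=1/\rho$, and its modulus is at most $\eps$ on $\rho\Omega_\alpha$. By~\eqref{green},
\[
g_{\rho\Omega_\alpha}(1/\rho)=g_{\Omega_\alpha}(\rho^{-2})=O(\delta^\gamma).
\]
So~\eqref{BW} gives $p_1+k_1\ge\gamma\ell-O(1)$. The same holds for $p_2+k_2$.

For the lower bound on $T_\top$, run a program of cost $T$ on $A=xe_1e_1^\top$ and $B=C=e_1e_1^\top$, with $x\in\rho\Omega_\alpha$. The $(1,1)$ entry of the output is a polynomial $f(x)$ of degree at most $2^T$, and $|1-(1-x)f(x)|\le\eps$. Since $g_{\rho\Omega_\alpha}(1)=O(\delta^\gamma)$, \eqref{BW} gives $T\ge\gamma\ell-O(1)$.
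\end{proof}

\section{Conclusion}

Among programs that keep the two sizes of $X$ distinct, Smith's doubling iteration is asymptotically optimal for the Stein equation on a disc, and the $\top$-Stein equation is strictly cheaper there. On lenses and intervals we have found the exact leading constants for both equations, and on continua not containing or surrounding $0$ we have done so for inversion.

All results are for exact arithmetic. The tripling iteration uses complex scalars, so it offers no saving for real data in real arithmetic. The lower-order terms in Theorems~\ref{thmT}, \ref{thminv} and~\ref{thmlens} are large, and we do not propose those programs for practical use. Three questions remain open: the exact constant for~\eqref{TS} on the disc, which for programs linear in $C$ lies between $2$ and $4/\log_23$; whether Theorem~\ref{thmS} survives when a program may use $m=n$; and the best coefficient of $\log\log(1/\eps)$ in Theorem~\ref{thminv}, where we do not improve on~\cite{Sao}.

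\end{document}
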